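# A Faster Global Algorithm for the Optimal Portfolio Deleveraging Problem with Cross Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal portfolio deleveraging (OPD) problem with cross impact has a non-convex quadratic objective, one non-convex quadratic constraint and a box constraint. Luo, Chen, Zhang, Li and Wu find an $\epsilon$-optimal solution from $O(\epsilon^{-r/2})$ convex subproblems, where $r$ is the dimension spanned by the negative eigenvectors of two matrices. We replace $r$ by the largest number $\kappa\le r$ of negative eigenvalues of a Lagrangian Hessian. Our algorithm solves $O(\epsilon^{-\kappa/2})$ convex subproblems for almost all price impact matrices, and $O(\epsilon^{-(\kappa+1)/2})$ for all of them. With any fixed number $n$ of non-convex quadratic constraints, we obtain the exponents $\kappa/2$ and $\kappa/2+n$. Among methods that access the convex constraints through convex subproblems, the exponent $\kappa/2$ is optimal, and some degenerate matrices force a strictly larger one.

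## 1. Introduction

An investor whose debt is too large relative to equity has to sell, and the sales move the prices of the positions that remain. The OPD problem asks which sales meet a leverage requirement at the smallest loss of equity. Brown et al. (2010) treat diagonal price impact matrices under a convexity assumption, and Chen et al. (2014) remove the convexity assumption.

Luo et al. (2020) allow arbitrary cross impact. Let $s$ and $q$ be the numbers of negative eigenvalues of the two quadratic forms that describe the loss of equity and the liability. Let $r$ be the dimension spanned by the corresponding eigenvectors. Their main result (Theorem 3) states that their branch-and-bound algorithm SCOBB finds an $\epsilon$-optimal solution after at most
$$\prod_{i=1}^{r}\left\lceil\frac{\sqrt{r+\rho_1s}\,(z_u^i-z_l^i)}{2\sqrt\epsilon}\right\rceil=O(\epsilon^{-r/2})$$
convex relaxations. Here $\rho_1$ is the leverage bound and $[z_l^i,z_u^i]$ are the ranges of the branching variables. For almost all data on $m$ assets, $r=\min\{m,s+q\}$.

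This bound belongs to a line of work on quadratic programs with few negative eigenvalues. One negative eigenvalue already gives NP-hardness (Pardalos and Vavasis 1991). For linear constraints and $k$ negative eigenvalues, Vavasis (1992) obtains the exponent $k/2$ by placing a mesh on the negative eigenspace. Luo et al. (2019) and Cen and Xia (2021) allow convex nonlinear constraints. Del Pia (2026) treats linear constraints in the Turing model, with a fixed number of integer variables. For non-convex constraints, Lu et al. (2019) branch on negative eigenvectors of the individual matrices. Yin (2023) extends SCOBB to several constraints, with an exponent equal to half the number of variables. In these methods for non-convex constraints, the negative directions of the different functions accumulate.

We show that they need not accumulate. Let $\kappa$ be the largest number of negative eigenvalues of a *single* convex combination of the Hessians. Our contribution has three parts.

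1. For the OPD problem, we lower the exponent from $r/2$ to $\kappa/2$ for almost all data, and to $\min\{r,\kappa+1\}/2$ for all data (Theorem 1 and Corollary 1). Under mild conditions $\kappa=s$, so that $q$ leaves the exponent. On the six-stock NASDAQ instance of Luo et al. (2020), the exponent falls from $3/2$ to $1/2$.
2. With $n$ non-convex constraints, we obtain the exponent $\kappa/2$ for almost all data and $\kappa/2+n$ for all data (Theorem 2).
3. In a black-box model for the convex constraints, we prove that $\kappa/2$ is optimal, and that it cannot be attained for all data (Theorem 3).

The main idea is to convexify the Lagrangian only for a short range of multipliers at a time. The solution of such a subproblem may be far from feasible. We prove that a sparse network of segments joining these solutions nevertheless contains an $\epsilon$-optimal point. The inertia of combinations of quadratic forms is known to govern the topology of their common solution set (see Agrachev and Lerario 2012). We are not aware of an earlier complexity bound in terms of $\kappa$.

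Section 2 formulates the problem and constructs the local convexifications. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 concludes. All proofs are in the e-companion that follows the references.

## 2. Optimal Portfolio Deleveraging Problem

Norms are Euclidean or spectral unless marked otherwise. For a symmetric matrix $Q$, we write $\nu_1(Q)\le\dots\le\nu_m(Q)$ for its eigenvalues and $Q=Q^+-Q^-$ for its spectral decomposition into positive semidefinite parts.

### 2.1. Problem Formulation

We use the model of Luo et al. (2020). The investor holds $x_0\in\mathbb R^m$, $x_0>0$, at prices $p_0$, with equity $e_0$ and liability $l_0$. The temporary and permanent price impact matrices $\Lambda,\Gamma$ are arbitrary, with symmetric parts $\hat\Lambda,\hat\Gamma$. Put $A=\hat\Lambda+\frac12\hat\Gamma$ and $B=\hat\Lambda-\frac12\hat\Gamma$. After the trade $y$, the equity and the liability are
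$$e_1(y)=e_0+x_0^T\Gamma y-y^TBy,\qquad l_1(y)=l_0+p_0^Ty+y^TAy.$$
For a leverage bound $\rho_1>0$, the OPD problem is
$$\max\{e_1(y):\ l_1(y)-\rho_1e_1(y)\le0,\ -x_0\le y\le0\}.\tag{P}$$
In this notation, $s=\operatorname{rank}B^-$, $q=\operatorname{rank}A^-$ and $r=\operatorname{rank}(A^-+B^-)$.

We work with the more general problem
$$f^*=\min\{f_0(y):\ f_i(y)\le0\ (i=1,\dots,n),\ y\in K\},\qquad f_i(y)=y^TQ_iy+b_i^Ty+c_i,\tag{Q}$$
where the $Q_i$ are symmetric and $K$ is a compact convex subset of the unit ball. Put $L=\max_i\|Q_i\|$. Substituting $\frac12(\|x_0\|y-x_0)$ for $y$ turns Problem (P) into Problem (Q), with $n=1$, a box $K$, and
$$Q_0=\tfrac14\|x_0\|^2B,\qquad Q_1=\tfrac14\|x_0\|^2(A+\rho_1B).$$
Every pair of symmetric matrices arises from some $\Lambda,\Gamma$ in this way.

We assume that Problem (Q) is feasible, and we fix an optimal solution $y^*$. We follow Luo et al. (2020) in treating arithmetic, eigenvalue computations and convex subproblems as exact. We also use their notion of approximation.

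**Definition 1.** A point $y\in K$ is *$\epsilon$-optimal* if $f_0(y)\le f^*+\epsilon$ and $f_i(y)\le\epsilon$ for $i=1,\dots,n$.

### 2.2. Properties of the Lagrangian Index

Let $\Delta=\{(\mu_0,\dots,\mu_n)\ge0:\sum_i\mu_i=1\}$. Put $F_0=f_0-f^*$ and $F_i=f_i$ for $i\ge1$. For $\mu\in\Delta$, write
$$f_\mu=\sum_i\mu_if_i,\qquad F_\mu=\sum_i\mu_iF_i,\qquad Q_\mu=\sum_i\mu_iQ_i.$$
Thus $F_\mu(y^*)\le0$, and $y\in K$ is $\epsilon$-optimal exactly when $\max_iF_i(y)\le\epsilon$. When $n=1$, we identify $t\in[0,1]$ with $\mu=(1-t,t)$.

**Definition 2.** The *Lagrangian index* and, if it is less than $m$, the *gap* are
$$\kappa=\max_{\mu\in\Delta}\operatorname{rank}Q_\mu^-,\qquad \sigma=\min_{\mu\in\Delta}\nu_{\kappa+1}(Q_\mu)\ge0.$$
The data are *degenerate* if $\kappa<m$ and $\sigma=0$.

**Proposition 1.**

(i) *The degenerate tuples $(Q_0,\dots,Q_n)$ form a Lebesgue null set. For fixed $x_0$ and $\rho_1$, so do the pairs $(\Lambda,\Gamma)$ that make Problem (P) degenerate.*

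(ii) *In Problem (P), $s\le\kappa\le r$, and $r=\min\{m,s+q\}$ for almost all $(\Lambda,\Gamma)$.*

(iii) *In Problem (P), $\kappa=s$ if $\hat\Lambda\succeq0$ and $\rho_1\ge1$. The same holds if $B$ is nonsingular and $\rho_1>\|A\|\|B^{-1}\|$.*

If $\kappa=0$, the problem is convex. If $\kappa=m$, a mesh in all variables already has exponent $\kappa/2$. From now on we assume $1\le\kappa<m$.

**Example 1.** The NASDAQ instance of Luo et al. (2020, Example 3) has $m=6$, $s=1$, $r=3$ and $\rho_1=18$. Delete the row and column of the stock AAPL. Gaussian elimination on $10^6B$ then has approximate pivots $3.06,\ 3.01,\ 2.31,\ 4.16,\ 0.11$. On $10^6(A+18B)/19$ they are $3.60,\ 3.21,\ 2.36,\ 4.30,\ 0.13$. Hence every $Q_t$ is positive definite on a hyperplane, so $\kappa=1$ and $\sigma>0$.

**Example 2.** Let $Q_0=-Q_1=\operatorname{diag}(I_k,-I_k)$. Then $\kappa=k$ and $\sigma=0$. Suppose that a matrix $H$ convexifies both functions, that is, $H\pm Q_0\succeq0$. If $Hy=0$, then $y^T(H\pm Q_0)y=0$, so $Q_0y=0$ and $y=0$. Every such $H$ therefore has rank $2k$, and a mesh on its range has exponent $k$. Theorem 1 will give $(k+1)/2$.

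### 2.3. Reformulation via Local Convexification

Let $n=1$. We first pass from the inertia of the individual matrices $Q_t$ to one subspace that serves all of them.

**Lemma 1.** *Let $H_0,H_1$ be real symmetric matrices. Suppose that $H_t=(1-t)H_0+tH_1$ has at least $d$ positive eigenvalues for every $t\in[0,1]$. Then $H_0$ and $H_1$ are both positive definite on some subspace of dimension $d$.*

The case $d=1$ is the lemma of Yuan (1990). Over the complex numbers, the statement is close to the description of higher-rank numerical ranges by Li and Sze (2008). We give a constructive real proof, based on the classical canonical form of a generic pencil (see Lancaster and Rodman 2005).

Example 2 shows that a common subspace need not yield a common convexification of rank $\kappa$. It does yield one on each short interval of multipliers, with an error that is quadratic in the length of the interval.

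**Proposition 2.** *Let $n=1$ and $\eta>0$. One can construct an integer $J\le\lceil\sqrt{2L/(\sigma+\eta)}\rceil$ and matrices $R_1,\dots,R_J\in\mathbb R^{\kappa\times m}$ with $\|R_j\|^2\le5L/2$ such that*
$$Q_t+R_j^TR_j+\eta I\succeq0\qquad\text{for }\ \frac{j-1}{J}\le t\le\frac jJ.$$
*The number of arithmetic operations and eigenvalue computations is polynomial in $m$ and $\log(2+L/\eta)$.*

## 3. A Global Optimization Algorithm

### 3.1. The Quadratic Convex Relaxation

Fix $\eta>0$. Let $U\subset\Delta$ be a finite set that contains a point with $\mu_0>0$. Let $R\in\mathbb R^{k\times m}$ satisfy
$$Q_\mu+R^TR+\eta I\succeq0\qquad(\mu\in U).\tag{1}$$
As in Vavasis (1992), we use a mesh and an underestimator on each cell. Divide $\mathbb R^k$ into a grid of closed cubes of side $2\sqrt{\eta/k}$, and hence of diameter $2\sqrt\eta$. Let $\mathcal C(R)$ be the set of cubes that meet the ball of radius $\|R\|$ about the origin. For a cube $C$ with center $\xi_C$, put
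$$K_C=\{y\in K:Ry\in C\},\qquad \phi_C(y)=\|Ry-\xi_C\|^2+\eta\|y\|^2-2\eta.$$
Then $-2\eta\le\phi_C\le0$ on $K_C$. By (1), the following problem is convex:
$$\min_{y,\tau}\{\tau:\ f_\mu(y)+\phi_C(y)\le\mu_0\tau\ \ (\mu\in U),\ \ y\in K_C\}.\tag{2}$$
We denote it by $S(U,R,C)$. If it is feasible, its minimum is attained. By its *solution* we mean the $y$-part of any minimizer.

**Lemma 2.** *Let $\mu\in\operatorname{conv}U$.*

(i) *$|\mathcal C(R)|\le(2\pi e)^{k/2}\big(1+\|R\|/(2\sqrt\eta)\big)^k$.*

(ii) *If $Ry^*\in C$, then $S(U,R,C)$ has a solution $\bar y$, and $F_\mu\le2\eta$ on the segment $[y^*,\bar y]$.*

(iii) *For $y,y'\in K$, we have $F_\mu\le\max\{F_\mu(y),F_\mu(y')\}+\frac14\|R(y-y')\|^2+\eta$ on $[y,y']$.*

### 3.2. The Segment Search Algorithm

**Algorithm 1 (Segment search, $n=1$).**

**Input:** Problem (Q) and $\epsilon>0$.

**Step 0 (Initialization).** Set $\eta=\epsilon/9$. Compute $J$ and $R_1,\dots,R_J$ by Proposition 2. Put $t_j=j/J$ and $\mathcal C_j=\mathcal C(R_j)$.

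**Step 1 (Convex subproblems).** For $1\le j\le J$ and $C\in\mathcal C_j$, compute a solution $y_{j,C}$ of $S(\{t_{j-1},t_j\},R_j,C)$. If $j<J$, also compute a solution $w_{j,C}$ of $S(\{t_j\},R_j,C)$. Leave the point undefined if its subproblem is infeasible.

**Step 2 (Segments).** List each point $y_{j,C}$ as a segment of length zero. For $1\le j<J$, also list the following segments whenever their endpoints are defined:

- (a) $[y_{j,C},w_{j,C}]$ for $C\in\mathcal C_j$;
- (b) $[w_{j,C},w_{j,C'}]$ for cubes $C,C'\in\mathcal C_j$ that share a facet;
- (c) $[w_{j,C'},y_{j+1,C}]$ for $C\in\mathcal C_{j+1}$, where $C'\in\mathcal C_j$ is one cube containing $R_jy_{j+1,C}$.

**Step 3 (Search).** On each listed segment, minimize $f_0$ subject to $f_1\le\epsilon$. Return the best point found.

Each problem in Step 3 involves two quadratic functions of one variable and is solved in closed form. We can now state the main result.

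**Theorem 1.** *For $n=1$, and in particular for Problem (P), Algorithm 1 returns an $\epsilon$-optimal solution. It solves at most $2M$ convex subproblems and searches at most $(\kappa+3)M$ segments, where*
$$M=\left\lceil\sqrt{\frac{18L}{9\sigma+\epsilon}}\,\right\rceil\left(5+10\sqrt{\frac L\epsilon}\right)^{\kappa}.$$

After Step 0, the running time is thus $O(M(N+\kappa m^2))$, where $N$ is the cost of one convex subproblem. The constant raised to the power $\kappa$ is absolute, whereas the SCOBB bound contains the factor $(r+\rho_1s)^{r/2}$.

**Corollary 1.** *An $\epsilon$-optimal solution of Problem (P) can be found from $O(\epsilon^{-\kappa/2})$ convex subproblems for almost all $(\Lambda,\Gamma)$, and from $O(\epsilon^{-\min\{r,\kappa+1\}/2})$ convex subproblems for all $(\Lambda,\Gamma)$.*

Under either condition of Proposition 1(iii), the exponent for almost all data therefore drops from $\min\{m,s+q\}/2$ to $s/2$.

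### 3.3. Several Quadratic Constraints

Several non-convex constraints arise, for example, in the two-period deleveraging model studied by Yin (2023). Lemma 1 does not extend to this case. Indeed, the three forms
$$\operatorname{Re}\big(e^{2\pi\mathrm ij/3}z^2\big)+\tfrac14|z|^2,\qquad j=0,1,2,$$
on $\mathbb C=\mathbb R^2$ have $\kappa=1$ and $\sigma=1/4$, yet no nonzero vector makes all three nonnegative. The index still controls the complexity.

**Theorem 2.** *Let $n\ge1$.*

(i) *Suppose that $\sigma>0$, and let $J\ge2(n+1)L/\sigma$ be a given integer. An $\epsilon$-optimal solution of Problem (Q) can be found among the solutions of at most $J^n\big(5+8\sqrt{JL/\epsilon}\big)^\kappa$ convex subproblems of the form (2).*

(ii) *For any $\sigma\ge0$, an $\epsilon$-optimal solution can be found from $O(\epsilon^{-\kappa/2-n})$ convex subproblems of the form (2) and $O(\epsilon^{-\kappa/2-n})$ quadratically constrained quadratic programs in $n$ variables. The implied constants depend only on $n$, $\kappa$ and the largest Frobenius norm $\|Q_i\|_F$.*

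The auxiliary programs in (ii) are non-convex, but their numbers of variables and constraints depend only on $n$.

## 4. Lower Bounds on the Complexity

Our algorithms use $K$ only through convex subproblems. The relaxations and local steps of SCOBB are subproblems of the same kind. We now bound the cost of all such methods from below.

A *black-box method* knows $f_0,\dots,f_n$ and $\epsilon$, but not $K$. In one *call*, it submits a lower semicontinuous convex function $\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. It receives some minimizer of $\psi$ over $K$, or the report that $\psi=+\infty$ on $K$. Problem (2) is one call, after $\tau$ is eliminated. The method may be randomized, and all its other computations are free. For every polytope $K$ in the unit ball that makes Problem (Q) feasible, it must return an $\epsilon$-optimal solution with probability at least $1/2$.

The next lemma is an adversary argument in the spirit of the hiding sets of Kaibel and Weltge (2015).

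**Lemma 3.** *Let $y_1,\dots,y_T$, $T\ge2$, be common zeros of $f_0,\dots,f_n$ in the unit ball. Suppose that $\max_if_i(\sum_j\alpha_jy_j)>\epsilon$ for every convex combination with all $\alpha_j\le1/2$. Then every black-box method makes at least $T/2-1$ calls in the worst case.*

**Theorem 3.** *The following hold as $\epsilon\to0$.*

(i) *For every tuple $(Q_0,\dots,Q_n)$ with $1\le\kappa\le m-n-1$, there are linear and constant terms for which every black-box method needs $\Omega(\epsilon^{-\kappa/2})$ calls.*

(ii) *For every $\kappa\ge1$, there is a degenerate pair $f_0,f_1$ of index $\kappa$ on $\mathbb R^{\kappa+4}$ for which every black-box method needs $\Omega(\epsilon^{-\kappa/2-1/3000})$ calls.*

By Theorems 2(i) and 3(i), the worst-case black-box complexity is $\Theta(\epsilon^{-\kappa/2})$ for every nondegenerate tuple of Hessians with $m\ge\kappa+n+1$. By Theorem 3(ii), the first factor of $M$ in Theorem 1 cannot be replaced by a constant, or by a power of $\log(1/\epsilon)$.

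The construction for (ii) uses a Weierstrass-type curve. It was suggested by the vertical curves of Hausdorff dimension greater than two in the Heisenberg group (see Antonelli and Young 2024). We have not optimized the constant $1/3000$.

## 5. Conclusions

The number of convex subproblems needed for the OPD problem is controlled by the inertia of the Lagrangian Hessian. The exponent is $\kappa/2$ for almost all price impact matrices and at most $(\kappa+1)/2$ for all of them. The exponent $\kappa/2$ persists for almost all data with any fixed number of quadratic constraints.

Three questions are left open. For degenerate pairs, we place the best worst-case exponent between $\kappa/2+1/3000$ and $\kappa/2+1/2$, but do not determine it. Our lower bounds concern black-box methods, so they do not exclude a faster method that exploits the explicit box in Problem (P). Finally, our results are worst-case bounds, and we have not tested how segment search performs with the pruning and local search of SCOBB.

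## References

Agrachev AA, Lerario A (2012) Systems of quadratic inequalities. *Proc. London Math. Soc.* 105(3):622–660.

Antonelli G, Young R (2024) Vertical curves and vertical fibers in the Heisenberg group. arXiv preprint.

Brown DB, Carlin B, Lobo MS (2010) Optimal portfolio liquidation with distress risk. *Management Sci.* 56(11):1997–2014.

Cen X, Xia Y (2021) A new global optimization scheme for quadratic programs with low-rank nonconvexity. *INFORMS J. Comput.* 33(4):1368–1383.

Chen JN, Feng LM, Peng JM, Ye YY (2014) Analytical results and efficient algorithm for optimal portfolio deleveraging with market impact. *Oper. Res.* 62(1):195–206.

Del Pia A (2026) Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386.

Gale D (1955) The law of supply and demand. *Math. Scand.* 3:155–169.

Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154:407–425.

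Lancaster P, Rodman L (2005) Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. *SIAM Rev.* 47(3):407–443.

Li CK, Sze NS (2008) Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. Amer. Math. Soc.* 136:3013–3023.

Lu C, Deng Z, Zhou J, Guo X (2019) A sensitive-eigenvector based global algorithm for quadratically constrained quadratic programming. *J. Global Optim.* 73(2):371–388.

Luo HZ, Bai XD, Lim G, Peng JM (2019) New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation. *Math. Program. Comput.* 11(1):119–171.

Luo HZ, Chen YY, Zhang XY, Li D, Wu HX (2020) Effective algorithms for optimal portfolio deleveraging problem with cross impact. arXiv:2012.07368. Later published in *Math. Finance*.

Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1:15–22.

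Vavasis SA (1992) Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57:279–311.

Yin H (2023) Efficient algorithm for QCQP problem with multiple quadratic constraints. arXiv:2307.13998.

Yuan Y (1990) On a subproblem of trust region algorithms for constrained optimization. *Math. Program.* 47:53–63.

---

# E-Companion: Proofs of Statements

We use the following identity several times. If $F$ is a quadratic function with quadratic part $y^TQy$, and $\bar y=\sum_j\alpha_jy_j$ is a convex combination, then
$$\sum_j\alpha_jF(y_j)-F(\bar y)=\sum_j\alpha_j(y_j-\bar y)^TQ(y_j-\bar y)=\frac12\sum_{j,k}\alpha_j\alpha_k(y_j-y_k)^TQ(y_j-y_k).\tag{EC.1}$$

## EC.1. Proofs in Section 2

**Proof of Proposition 1.** (i) Degenerate data lie in the closed set on which $\min_\mu\nu_j(Q_\mu)=0$ for some $j$. Fix $a_0,\dots,a_n>0$ and replace each $Q_i$ by $Q_i+\theta a_iI$. Each of the $m$ minima is strictly increasing in $\theta$. Every line in this direction therefore meets the closed set in at most $m$ points, and Fubini's theorem shows that the set is null. In Problem (P), replacing $\Lambda$ by $\Lambda+\theta I$ is a shift of this kind, so the same argument applies.

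(ii) The matrix $Q_0$ has $s$ negative eigenvalues. Every $Q_t$ is positive semidefinite on $\ker(A^-+B^-)$, which has codimension $r$. Hence $s\le\kappa\le r$.

The map $(\hat\Lambda,\hat\Gamma)\mapsto(A,B)$ is a linear bijection, and $A\mapsto OAO^T$ preserves Lebesgue measure for orthogonal $O$. For fixed $A,B$ and almost every $O$, the ranges of $OA^-O^T$ and $B^-$ span a space of dimension $\min\{m,s+q\}$. Fubini's theorem gives the second claim.

(iii) In the first case, $A+\rho_1B=2\hat\Lambda+(\rho_1-1)B$. Thus $Q_0$ and $Q_1$ are positive semidefinite on $\ker B^-$, which has codimension $s$. In the second case, each $Q_t$ is a positive multiple of $B+aA$ with $0\le a\le1/\rho_1$. All these matrices are nonsingular, so they have the inertia of $B$. ∎

**Proof of Lemma 1.** *Perturbation.* Replace the pair by $(H_0-\delta I,\ H_1-\delta D)$, where $D=\operatorname{diag}(1,\dots,m)$. By compactness, the hypothesis persists for small $\delta>0$. A subspace that works for the new pair works for the old one.

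For the new pair, consider $\det H_0$, $\det H_1$ and the discriminant of $\det(H_1-zH_0)$ as a polynomial of degree $m$ in $z$. These are polynomials in $\delta$ of degree $O(m^2)$. Their leading coefficients are the corresponding quantities for the pair $(-I,-D)$, and these are nonzero. After excluding $O(m^2)$ values of $\delta$, we may therefore assume that $H_0,H_1$ are nonsingular and that $H_0^{-1}H_1$ has distinct eigenvalues $z_1,\dots,z_m$.

Choose eigenvectors $w_j$, real for real eigenvalues and conjugate for conjugate ones. Symmetry gives $(z_j-z_k)w_j^TH_0w_k=0$. Hence $w_j^TH_tw_k=0$ for $j\ne k$, and $c_j=w_j^TH_0w_j\ne0$. So $\mathbb R^m$ is a direct sum of planes and lines that are mutually orthogonal for every $H_t$.

*Planes.* A non-real $z_j$ and its conjugate give the plane $\{\alpha w_j+\overline{\alpha w_j}:\alpha\in\mathbb C\}$. On it, the form $H_t$ equals $2\operatorname{Re}\big(\alpha^2c_j(1-t+tz_j)\big)$. Since $1-t+tz_j\ne0$, this form has exactly one positive eigenvalue for each $t$. Choose a real $\beta$ with $\operatorname{Re}((1+\mathrm i\beta)z_j)>0$, and choose $\alpha$ with $\alpha^2c_j=1+\mathrm i\beta$. The resulting vector is positive for both $H_0$ and $H_1$. Select it.

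*Lines.* For a real $z_j$, the function $a_j(t)=w_j^TH_tw_j=c_j(1-t+tz_j)$ is affine and is nonzero at $t=0,1$. If it is positive throughout $[0,1]$, select $w_j$. If it changes sign, call the line *rising* or *falling* according to its slope $a_j'$. The zeros $\tau_j=1/(1-z_j)$ of these lines are distinct.

Scan the zeros in increasing order. Match each falling line with an earlier rising line that is still unmatched, if there is one. For a rising line $i$ matched with a falling line $j$, select the vector $w_i/\sqrt{|a_i'|}+w_j/\sqrt{|a_j'|}$. On this vector, $H_t$ has the value $(t-\tau_i)+(\tau_j-t)>0$.

*Counting.* The selected vectors are positive and mutually orthogonal for both forms. Both forms are therefore positive definite on their span. Let $t^*$ lie just after the zero of the last unmatched falling line, with $t^*=0$ if there is no such line. At $t^*$, no earlier rising line is waiting for a match. Hence the two zeros of any matched pair lie on the same side of $t^*$, and exactly one line of the pair is positive at $t^*$. All unmatched rising and falling lines are negative at $t^*$. The number of selected vectors thus equals the number of positive eigenvalues of $H_{t^*}$, which is at least $d$. ∎

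**Proof of Proposition 2.** Choose $\theta\in[\frac12(\sigma+\eta),\frac34(\sigma+\eta)]$ and put $J=\lceil\sqrt{L/\theta}\rceil$. Each matrix $Q_t+(\eta-\theta)I$ has at least $m-\kappa$ eigenvalues that are at least $\eta/4$. By Lemma 1, there is a subspace $V$ of dimension $m-\kappa$ with
$$v^T(Q_t+\eta I)v\ge\theta\|v\|^2\qquad(v\in V,\ 0\le t\le1).$$
Let the rows of $W\in\mathbb R^{\kappa\times m}$ form an orthonormal basis of $V^\perp$. Write $y=v+w$ with $v\in V$ and $w\in V^\perp$. With $\bar t=(j-\frac12)/J$, define
$$R_jy=W\Big(\sqrt{2L}\,w-\frac{Q_{\bar t}\,v}{\sqrt{2L}}\Big).$$
The Cauchy–Schwarz inequality gives $\|R_j\|^2\le2L+L/2$. Expanding the square gives $\|R_jy\|^2\ge2L\|w\|^2-2w^TQ_{\bar t}v$. On the $j$th interval, $\|Q_t-Q_{\bar t}\|\le L/J\le\sqrt{\theta L}$. Therefore
$$y^T(Q_t+\eta I)y+\|R_jy\|^2\ge\theta\|v\|^2+L\|w\|^2+2w^T(Q_t-Q_{\bar t})v\ge0.$$

It remains to describe the computation. For a symmetric pencil $H_t$, take the lowest-order coefficient of its characteristic polynomial that is not identically zero in $t$. This coefficient has at most $m$ roots. Between consecutive roots the rank, and hence the inertia, is constant. So $O(m)$ eigenvalue computations give the inertia on all of $[0,1]$.

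This procedure determines $\kappa$. Applied to $Q_t-aI$, it decides whether $\sigma>a$. Bisection on $[0,L]$ then gives $\tilde\sigma\in[\sigma,\sigma+\eta/2]$, and we take $\theta=(\tilde\sigma+\eta)/2$. In the proof of Lemma 1, all but $O(m^2)$ values of $\delta\in(0,\eta/(4m))$ are admissible, so one is found by trial. ∎

## EC.2. Proofs in Section 3

**Proof of Lemma 2.** (i) The cubes lie in the ball of radius $\|R\|+2\sqrt\eta$, and each has volume $(4\eta/k)^{k/2}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes gives the bound.

(ii) Since $F_\mu(y^*)\le0$ and $\phi_C(y^*)\le0$, the pair $(y^*,f^*)$ is feasible for (2). The optimal $\tau$ is therefore at most $f^*$. It follows that $F_\mu+\phi_C\le0$ at both $y^*$ and $\bar y$, first for $\mu\in U$ and then for $\mu\in\operatorname{conv}U$. This function is convex, so the inequality holds on the whole segment. The segment lies in $K_C$, where $\phi_C\ge-2\eta$.

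(iii) Put $d=y-y'$. By (1) and $\|d\|\le2$, we have $-d^TQ_\mu d\le\|Rd\|^2+4\eta$. Apply (EC.1) to the two points, and use $\alpha(1-\alpha)\le1/4$. ∎

**Proof of Theorem 1.** With $\eta=\epsilon/9$, Proposition 2 bounds $J$ by the first factor of $M$. Lemma 2(i) gives
$$|\mathcal C_j|\le(2\pi e)^{\kappa/2}\Big(1+\tfrac32\sqrt{5L/(2\epsilon)}\Big)^\kappa\le\big(5+10\sqrt{L/\epsilon}\big)^\kappa.$$
Thus there are at most $2M$ subproblems. Step 2 lists at most $M$ single points, at most $M$ segments of each of the types (a) and (c), and at most $\kappa M$ segments of type (b).

To prove correctness, choose for each $j$ a cube $C_j\in\mathcal C_j$ that contains $R_jy^*$, and put $y_j=y_{j,C_j}$. By Lemma 2(ii), this point is defined, and
$$F_t\le2\eta\ \text{ on }[y^*,y_j]\qquad\text{for }t\in\{t_{j-1},t_j\}.\tag{EC.2}$$

Fix $j<J$. We claim that listed segments join $y_j$ to $y_{j+1}$ within the set $\{F_{t_j}\le\epsilon\}$. Let $\mathcal D\subseteq\mathcal C_j$ consist of the cubes that meet the image of $[y^*,y_{j+1}]$ under $R_j$. This image is connected, and the grid cubes containing any given point are connected through shared facets. Hence $\mathcal D$ is connected through shared facets. It contains $C_j$, and it contains the cube $C'$ that Step 2(c) assigns to $y_{j+1}$.

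Let $C\in\mathcal D$, and choose $y\in[y^*,y_{j+1}]$ with $R_jy\in C$. Then $K_C\neq\emptyset$, so $w_{j,C}$ is defined. Since $t_j<1$, this point minimizes $F_{t_j}+\phi_C$ over $K_C$. By (EC.2) for the index $j+1$,
$$F_{t_j}(w_{j,C})-2\eta\le(F_{t_j}+\phi_C)(w_{j,C})\le(F_{t_j}+\phi_C)(y)\le2\eta.$$

Now go from $y_j$ to $w_{j,C_j}$ by a segment of type (a). Continue through $\mathcal D$ to $w_{j,C'}$ by segments of type (b), and reach $y_{j+1}$ by a segment of type (c). Every endpoint satisfies $F_{t_j}\le4\eta$. The two endpoints of each segment have images under $R_j$ in equal or adjacent cubes, hence at distance at most $4\sqrt\eta$. Lemma 2(iii) gives
$$F_{t_j}\le4\eta+4\eta+\eta=\epsilon$$
along the whole path. This proves the claim.

Concatenate these paths to obtain a path $\Pi$ from $y_1$ to $y_J$. If $J=1$, it is the single point $y_1$. Each $F_t$ is a convex combination of $F_0$ and $F_1$. Therefore $\Pi$ is the union of the closed sets
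$$\Pi_0=\{y\in\Pi:F_0(y)\le\epsilon\},\qquad\Pi_1=\{y\in\Pi:F_1(y)\le\epsilon\}.$$
By (EC.2), $y_1\in\Pi_0$ and $y_J\in\Pi_1$. Since $\Pi$ is connected, the two sets intersect.

Some listed segment thus contains a point with $f_0\le f^*+\epsilon$ and $f_1\le\epsilon$. All listed segments lie in $K$, so Step 3 returns an $\epsilon$-optimal solution. ∎

**Proof of Corollary 1.** Theorem 1 and Proposition 1(i) give the exponents $\kappa/2$ and $(\kappa+1)/2$. For the exponent $r/2$, run Algorithm 1 with $J=1$ and a matrix $R_1\in\mathbb R^{r\times m}$ such that $R_1^TR_1=\frac14\|x_0\|^2(A^-+(1+\rho_1)B^-)$. This matrix satisfies (1) for $U=\{0,1\}$, and Lemma 2(i) and (ii) apply with $k=r$. ∎

**Proof of Theorem 2.** (i) Put $\eta=\epsilon/(6J)$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the vertices of $\Delta$. Since $\sigma\le L$, we have $J>n+1$. For each nonnegative integer vector $a=(a_0,\dots,a_n)$ with $\sum_ia_i=J-n-1$, put
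$$U_a=\{(a+(n+1)\mathbf e_i)/J:\ 0\le i\le n\},\qquad\text{so that}\quad\operatorname{conv}U_a=\{\mu\in\Delta:\mu\ge a/J\}.$$
There are at most $J^n$ such vectors.

Pick $\mu'\in U_a$. Let the rows of $R_a/\sqrt{2L}$ be orthonormal eigenvectors for the $\kappa$ smallest eigenvalues of $Q_{\mu'}$. Then $Q_{\mu'}+R_a^TR_a\succeq\sigma I$. For $\mu\in\operatorname{conv}U_a$, we have $\|Q_\mu-Q_{\mu'}\|\le2(n+1)L/J\le\sigma$, and hence
$$Q_\mu+R_a^TR_a\succeq0.\tag{EC.3}$$
Solve $S(U_a,R_a,C)$ for all $a$ and all $C\in\mathcal C(R_a)$. Among the solutions with $f_1,\dots,f_n\le\epsilon$, return one with the least $f_0$. Lemma 2(i) gives the stated count. It remains to show that some solution is $\epsilon$-optimal.

The point $y^*$ minimizes $\max_iF_i$ over $K$, with value zero. For every $y\in K$, some index $i$ with $F_i(y^*)=0$ therefore satisfies $\nabla F_i(y^*)^T(y-y^*)\ge0$. The minimax theorem gives a Fritz John multiplier $\mu^*\in\Delta$, supported on these indices, with
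$$F_{\mu^*}(y^*)=0,\qquad\nabla F_{\mu^*}(y^*)^T(y-y^*)\ge0\quad(y\in K).$$
Since $\sum_i\lfloor(J-1)\mu_i^*\rfloor\ge J-n-1$, one of our vectors satisfies $a\le(J-1)\mu^*$. For this $a$, the set $\operatorname{conv}U_a$ contains $\mu^*$ and all the points $(1-1/J)\mu^*+\mathbf e_i/J$.

Let $\bar y$ solve $S(U_a,R_a,C)$ for a cube $C$ containing $R_ay^*$. Expanding $F_{\mu^*}$ about $y^*$ and using (EC.3), we get
$$F_{\mu^*}(\bar y)\ge-\|R_a(\bar y-y^*)\|^2\ge-4\eta.$$
Lemma 2(ii) gives $(1-1/J)F_{\mu^*}(\bar y)+F_i(\bar y)/J\le2\eta$ for every $i$. Hence $F_i(\bar y)\le6J\eta=\epsilon$.

(ii) Put $\eta=\epsilon/10$. Take a standard triangulation of $\Delta$ into $O(\eta^{-n})$ simplices, so fine that $\|Q_\mu-Q_{\mu'}\|_F\le\eta$ within each simplex. The map $Q\mapsto Q^-$ is the Frobenius projection of $-Q$ onto the positive semidefinite cone, so it is nonexpansive. Thus $\|Q_\mu^--Q_{\mu'}^-\|\le\eta$ within each simplex as well.

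For a vertex $v$, let $U_v$ consist of all vertices of the simplices containing $v$. Choose $R_v\in\mathbb R^{\kappa\times m}$ with $R_v^TR_v=Q_v^-$. Then (1) holds. Compute the solutions $y_{v,C}$ of $S(U_v,R_v,C)$ for $C\in\mathcal C(R_v)$.

For each simplex, with vertices $v_0,\dots,v_n$, list all tuples of cubes $C_i\in\mathcal C(R_{v_i})$ for which the points $y_{v_i,C_i}$ are defined and
$$\operatorname{dist}(R_{v_i}y_{v_0,C_0},\,C_i)\le\sqrt{8\eta}\qquad(i=1,\dots,n).$$
Given $C_0$, the number of such tuples is bounded in terms of $n$ and $\kappa$. For each listed tuple, minimize $f_0$ subject to $f_1,\dots,f_n\le\epsilon$ over the convex hull of its $n+1$ points. This is a problem in $n$ barycentric variables. Return the best point found. The counts follow from Lemma 2(i).

For correctness, choose $C_v\ni R_vy^*$ and put $y_v=y_{v,C_v}$. If $\mu$ lies in a simplex with vertex $v$, then
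$$F_\mu(y_v)\le2\eta,\qquad(y_v-y^*)^TQ_\mu^-(y_v-y^*)\le\|R_v(y_v-y^*)\|^2+4\eta\le8\eta.$$
Taking $v=v_0$ and $\mu=v_i$ shows that the tuple $(C_{v_0},\dots,C_{v_n})$ of every simplex is listed.

Let $Y:\Delta\to K$ be the piecewise affine map with $Y(v)=y_v$. Write $Y(\mu)=\sum_v\alpha_vy_v$ in barycentric coordinates. A weighted mean minimizes the weighted sum of squared distances for any positive semidefinite form. So (EC.1) and $-Q_\mu\preceq Q_\mu^-$ give
$$F_\mu(Y(\mu))\le2\eta+\sum_v\alpha_v(y_v-y^*)^TQ_\mu^-(y_v-y^*)\le\epsilon.$$
We finish with the excess demand argument of equilibrium theory (Gale 1955). The correspondence $\mu\mapsto\arg\max_{\mu'\in\Delta}F_{\mu'}(Y(\mu))$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\mu$. At this point, $\max_iF_i(Y(\mu))=F_\mu(Y(\mu))\le\epsilon$. Since $Y(\mu)$ lies in a listed convex hull, the output is $\epsilon$-optimal. ∎

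## EC.3. Proofs in Section 4

**Proof of Lemma 3.** Let $K_0$ be the convex hull of the midpoints $(y_j+y_k)/2$ with $j\ne k$. Let $K_j=\operatorname{conv}(K_0\cup\{y_j\})$ for $1\le j\le T$. For $K=K_j$, Problem (Q) is feasible and $f^*\le0$. By the hypothesis, its $\epsilon$-optimal solutions lie in $K_j\setminus K_0$.

We claim that a convex set disjoint from $K_0$ meets at most one $K_j$. Otherwise it contains points
$$p=\alpha y_j+(1-\alpha)u,\qquad p'=\beta y_k+(1-\beta)u',$$
with $j\ne k$, $u,u'\in K_0$ and $\alpha,\beta\in(0,1]$. The point $(\beta p+\alpha p')/(\alpha+\beta)$ gives equal weights to $y_j$ and $y_k$. It therefore lies in $K_0$, a contradiction.

Fix answers to all calls for $K_0$. For $K_j$, give the same answer whenever it is valid. The answer to $\psi$ is invalid for $K_j$ only if $K_j$ meets the convex set $\{\psi<\min_{K_0}\psi\}$. By the claim, this happens for at most one $j$.

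Suppose that the method makes at most $c$ calls on each $K_j$. Fix its random choices, and run it for at most $c$ calls with the answers for $K_0$. For all but at most $c$ indices $j$, this is also its run on $K_j$. By the claim, the output of this run lies in $K_j\setminus K_0$ for at most one $j$. The method thus succeeds for at most $c+1$ indices. Averaging over the random choices gives $c+1\ge T/2$. ∎

For the proof of Theorem 3(ii), we need the following curves. Put $\lambda=\sqrt{500/499}$.

**Lemma EC.1.** *For every integer $d\ge1$, there are functions $u,v,\omega$ on $[0,1]$ with $|u|\le2$ and $|v|,|\omega|\le1$ such that*
$$Z(\theta,\theta')=u(\theta')-u(\theta)-\omega(\theta)\big(v(\theta')-v(\theta)\big)$$
*satisfies $(\theta'-\theta)Z(\theta,\theta')\ge0$ for all $\theta,\theta'$, and*
$$(\theta'-\theta)Z(\theta,\theta')\ge\tfrac14(\lambda/4)^{2d}\qquad\text{if }|\theta'-\theta|\ge4^{-d}.$$

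**Proof.** Let $\beta=1/\sqrt{250}$, so that $\beta^2/2=1-\lambda^{-2}$. Put $a_k=\beta(\lambda/2)^k$ and define
$$\omega(\theta)=\sum_{k=1}^da_k\sin4^k\theta,\qquad v(\theta)=\sum_{k=1}^da_k\cos4^k\theta,\qquad u(\theta)=\lambda^{2d}\theta+\int_0^\theta\omega\,dv.$$
Then $|v|,|\omega|\le2\beta\le1$. Let $\delta=\theta'-\theta\ne0$. We have
$$Z(\theta,\theta')=\lambda^{2d}\delta+\sum_{k,l=1}^da_ka_lI_{kl},\qquad I_{kl}=\int_\theta^{\theta'}(\sin4^k\tau-\sin4^k\theta)\,d(\cos4^l\tau).$$
Let $p$ be the largest integer in $[0,d]$ with $4^p|\delta|\le1$, and put $\chi_k=\min\{1,4^k|\delta|\}$. We consider three cases.

*Case 1: $l\le p$.* The integrand is at most $2\chi_k$ in absolute value, and $\cos4^l\tau$ has variation at most $\chi_l$ on the interval. Hence $|I_{kl}|\le2\chi_k\chi_l$.

*Case 2: $k\le p$.* Integration by parts gives $I_{kl}=\int_\theta^{\theta'}(\cos4^l\theta'-\cos4^l\tau)\,d(\sin4^k\tau)$. The same bound follows.

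*Case 3: $k,l>p$.* Here $\chi_k=\chi_l=1$. Up to a term of absolute value at most $2$, $I_{kl}$ equals
$$-\frac{4^l}{2}\int_\theta^{\theta'}\big[\cos((4^k-4^l)\tau)-\cos((4^k+4^l)\tau)\big]\,d\tau.$$
For $k\ne l$, this gives $|I_{kl}|\le2+\frac43+1\le5$. For $k=l$, it gives $|I_{kk}+4^k\delta/2|\le2+\frac12$.

Since $a_k^24^k/2=\lambda^{2k}-\lambda^{2k-2}$, the diagonal terms with $k>p$ telescope. We obtain
$$|Z(\theta,\theta')-\lambda^{2p}\delta|\le5\Big(\sum_{k=1}^da_k\chi_k\Big)^2.$$
From $2^p\sqrt{|\delta|}\le1$, we get
$$\sum_{k\le p}a_k\chi_k\le2\beta(2\lambda)^p|\delta|\le2\beta\lambda^p\sqrt{|\delta|}.$$
If $p<d$, then $2^{-p-1}<\sqrt{|\delta|}$, so
$$\sum_{k>p}a_k\le\frac{\beta(\lambda/2)^{p+1}}{1-\lambda/2}\le3\beta\lambda^p\sqrt{|\delta|}.$$
Therefore
$$|Z(\theta,\theta')-\lambda^{2p}\delta|\le125\beta^2\lambda^{2p}|\delta|=\tfrac12\lambda^{2p}|\delta|.$$

It follows that $\delta Z\ge\frac12\lambda^{2p}\delta^2\ge0$ and $|Z|\le\frac32\,4^p|\delta|\le\frac32$. The second bound applies to $u(\theta)=Z(0,\theta)$.

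Finally, suppose that $|\delta|\ge4^{-d}$, and put $p'=\min\{p+1,d\}$. Then $|\delta|\ge4^{-p'}$, and so
$$\delta Z\ge\tfrac12\lambda^{-2}(\lambda/4)^{2p'}\ge\tfrac14(\lambda/4)^{2d}.\qquad∎$$

**Proof of Theorem 3.** (i) Choose $\mu$ such that $Q_\mu$ has $\kappa$ negative eigenvalues, and let $E$ be the span of their eigenvectors. Take $b_0,\dots,b_n$ orthonormal in $E^\perp$, and take $c_i=0$. The implicit function theorem gives a smooth map $w$, from a neighborhood of $0$ in $E$ to $\operatorname{span}\{b_i\}$, such that
$$w(0)=0,\qquad Dw(0)=0,\qquad f_i(x+w(x))=0\quad(i=0,\dots,n).$$
Put $y(x)=x+w(x)$. The Lipschitz constant of $w$ on a ball about $0$ tends to zero with the radius. Hence there are a ball in $E$ and a constant $c>0$ such that, for $x,x'$ in this ball, $\|y(x)\|\le1$ and
$$(y(x)-y(x'))^TQ_\mu(y(x)-y(x'))\le-c\|x-x'\|^2.$$
Choose $T=\Omega(h^{-\kappa})$ points $x_j$ in this ball at mutual distances at least $h$, and put $y_j=y(x_j)$. For a convex combination with all $\alpha_j\le1/2$, identity (EC.1) gives
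$$f_\mu\Big(\sum_j\alpha_jy_j\Big)\ge\frac{ch^2}{2}\Big(1-\sum_j\alpha_j^2\Big)\ge\frac{ch^2}{4}.$$
Take $h^2=8\epsilon/c$ and apply Lemma 3.

(ii) Use coordinates $(x,u,v,w_0,w_1,z)\in\mathbb R^5\times\mathbb R^{\kappa-1}$, and let
$$f_0=w_0-x(u+v)-\|z\|^2,\qquad f_1=w_1-x(u-v)-\|z\|^2.$$
The quadratic part of $f_t$ is $-x\big(u-(2t-1)v\big)-\|z\|^2$. It is singular and has exactly $\kappa$ negative eigenvalues. So the index is $\kappa$ and $\sigma=0$.

Take the functions of Lemma EC.1 and put $h=(\lambda/4)^d$. Let $(\theta_j,z_j)$, $1\le j\le T$, run through the grid in $[0,1]\times[0,1]^{\kappa-1}$ with spacing $2\cdot4^{-d}$ in $\theta$ and spacing $h$ in $z$. Let $y_j$ have coordinates $x=\theta_j$, $u=u(\theta_j)$, $v=v(\theta_j)$ and $z=z_j$, with $w_0,w_1$ determined by $f_0(y_j)=f_1(y_j)=0$. These points are bounded in terms of $\kappa$ alone. One rescaling of the variables, independent of $d$, therefore places them in the unit ball. We compute in the unscaled coordinates.

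Let $\bar y=\sum_j\alpha_jy_j$ be a convex combination with all $\alpha_j\le1/2$. Put $\bar\theta=\sum_j\alpha_j\theta_j$ and $\bar z=\sum_j\alpha_jz_j$, and choose $t\in[0,1]$ with $2t-1=\omega(\bar\theta)$. By (EC.1) and $\sum_j\alpha_j(\theta_j-\bar\theta)=0$,
$$f_t(\bar y)=\sum_j\alpha_j\Big[(\theta_j-\bar\theta)Z(\bar\theta,\theta_j)+\|z_j-\bar z\|^2\Big].$$
Every bracket is nonnegative by Lemma EC.1. At most one grid point satisfies both $|\theta_j-\bar\theta|<4^{-d}$ and $\|z_j-\bar z\|_\infty<h/2$. For every other grid point, the bracket is at least $h^2/4$. Hence
$$\max\{f_0(\bar y),f_1(\bar y)\}\ge f_t(\bar y)\ge h^2/8.$$

Since $\ln\lambda>1/1000$ and $\ln(4/\lambda)<3/2$, we have $\lambda^d\ge h^{-1/1500}$. Thus
$$T\ge\tfrac12\,4^dh^{-(\kappa-1)}=\tfrac12\lambda^dh^{-\kappa}\ge\tfrac12h^{-\kappa-1/1500}.$$
Take the largest $d$ with $h^2/8>\epsilon$. Then $h\le4\sqrt{8\epsilon}$, and Lemma 3 gives the bound $\Omega(\epsilon^{-\kappa/2-1/3000})$. ∎
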